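\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\def\MakeStep#1{\par\smallskip\noindent\texttt{#1}}
\def\real{{\mathbb{R}}}
\def\cvxs{{\mathcal{C}}}
\def\uopt{u_{\rm opt}}
\def\uend{u_{\rm end}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{thm}[equation]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[Noise and dimension]{Optimality of the final model: the joint cost of
noise and dimension in nonsmooth stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many stochastic subgradients are needed to minimize a nonsmooth convex
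function up to an error $\varepsilon$, on a set of diameter $D$ in $\real^N$,
when the noise has variance $\sigma^2$? Let $\kappa=\sigma D/\varepsilon$. We
show that a preconditioned form of Stochastic Gradient Descent (SGD) needs
$O(\kappa^2)+\tilde O(N+N\kappa^{2/3})$ queries, with the Lipschitz constant
entering only through logarithms. The best earlier bound of this kind was
$\tilde O(N+N\kappa^2)$. The method tolerates adversarially inexact
subgradients, with errors up to a constant fraction of $\varepsilon$. For such
oracles we prove a matching lower bound: the better of this method and plain
SGD is optimal, up to logarithms, for every dimension, Lipschitz constant and
noise level. For exact oracles we prove a lower bound with $4/13$ in place of
$2/3$. This gives a negative answer to a question of Marsden, O'Carroll,
Sidford and Zhang.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
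\subsection{Motivation}
Let $f$ be a convex function, possibly nonsmooth, on a compact convex set
$\cvxs\subset\real^N$, and let $\uopt$ be a minimizer. Schioppa \cite{Sch18}
asked how close to optimal the final model produced by SGD is. He showed that a
smoothed version of SGD reaches an error $\tilde O(\varepsilon)$ with high
probability after $O(\varepsilon^{-6})$ steps. For SGD itself the rates are now
known. With the usual learning rates the last iterate loses a logarithm against
the running average \cite{SZ13,HLPR19}. A schedule adapted to the horizon
removes this loss \cite{JNN19,LZ24}, and no horizon-free schedule does
\cite{KS26}.

These results match the best possible rate when the noise is as large as the
gradients themselves. If the noise is smaller, they do not say whether another
algorithm could find a much better model from the same number of gradients. To
discuss this we keep the two quantities apart.

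\begin{defn}[Oracles]\label{defn:oracle}
An \emph{instance} consists of a known compact convex set $\cvxs\subset\real^N$
of diameter at most $D$, a continuous convex $f:\cvxs\to\real$, and an oracle.
The first time a point $u\in\cvxs$ is queried, the oracle fixes a vector
$g(u)$, which may depend on the past, such that $\|g(u)\|\le G$ and
\begin{equation}\label{eq:subgrad}
f(x)\ge f(u)+\ip{g(u)}{x-u}-\theta\qquad\text{for all }x\in\cvxs.
\end{equation}
Every query at $u$ returns $g(u)+\xi$ where, given the past and $g(u)$, one has
$E\xi=0$ and $E\|\xi\|^2\le\sigma^2$. We write $Q_\theta$ for the least number
of queries with which a randomized algorithm can return, on every instance, a
point $\uend$ such that $f(\uend)-f(\uopt)\le\varepsilon$ with probability at
least $2/3$. We set
\[
\kappa=\sigma D/\varepsilon,\qquad \chi=GD/\varepsilon,
\]
and we always assume $\chi\ge16$.
\end{defn}

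The \emph{exact} case $\theta=0$ contains the setting of \cite{Sch18}, in which
one samples convex functions whose mean is $f$. The \emph{inexact} case
$\theta>0$ arises, for instance, when $f$ is defined by an inner maximization
that is solved approximately. We study two questions:
\begin{itemize}
\item[\textbf{Q1:}] What is $Q_\theta$? In particular, for which $N$, $G$ and
$\sigma$ is the model found by SGD optimal among all algorithms?
\item[\textbf{Q2:}] Do the costs of noise and of dimension add, that is, does
one have $Q_0=\tilde O(\kappa^2+N)$?
\end{itemize}
Here $\tilde O$ hides powers of $\log(N+\kappa+\chi)$. Question \textbf{Q2} is
Open Problem~1 of Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ25}, which is
the closest earlier work. For smooth objectives the statistical and the
deterministic costs do add \cite{Lan12}, and \cite{MOSZ25} proves the same for
nonsmooth objectives when the noise is spread evenly over all directions. Under
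a bound on the variance alone, the estimates known to us are
\begin{equation}\label{eq:known}
Q_0=O(\kappa^2+\chi^2),\qquad Q_0=\tilde O(N+N\kappa^2).
\end{equation}
The first is the classical bound for SGD \cite{NY83}, and its proof also covers
$\theta\le\varepsilon/6$. The second comes from cutting planes with minibatches
\cite[Corollary~4]{MOSZ25}, following \cite{SZ23}.

To improve on \eqref{eq:known} we have to deal with three issues:
\begin{itemize}
\item[\textbf{I1:}] a cut estimated from $J$ samples is off by $\sigma D/\sqrt
J$ at the minimizer, so a reliable cut costs $\kappa^2$ queries.
\item[\textbf{I2:}] a cheaper cut is accurate only near the point where it was
made. After the iterate has moved, we no longer know how far it is from the
true cut.
\item[\textbf{I3:}] the trajectory depends on the errors of the stored cuts.
These errors therefore do not form a martingale, and they may all point in the
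direction in which we need to move.
\end{itemize}

\subsection{Warm-up: the deterministic case}
Without noise, cutting-plane methods need $\tilde O(N)$ queries
\cite{NY83,Vai96,LSW15}; see \cite{Opt26} for recent refinements. We use cuts
only to build a preconditioner, through the following device.

Fix $P,\rho>0$ and let $u$ be the current iterate. A \emph{spring} $e$ has a
vector $b_e$, a base point $p_e$, which is the iterate at its creation, and a
stretch $\nu_e$. While the spring is \emph{attached},
$\nu_e=\ip{b_e}{u-p_e}$. Once it is \emph{detached}, $\nu_e$ never changes
again. The attached springs define the matrix
\[
H=PI+\sum_{e\text{ attached}}b_eb_e^\top,
\]
and we write $\|x\|_H^2=x^\top Hx$. The basic operation is a projected step in
this metric, which we call \emph{Spring Step}, abb.~STEP and
pseudocode~\ref{al:step}. Its second argument will carry the noise, and is
applied in small pieces because the noise may be heavy-tailed.

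\begin{algorithm}
\KwIn{vectors $\gamma,\zeta$, current iterate $u$, current springs.}
$k\gets\max\{1,\lceil\|\zeta\|/(\rho\sqrt P)\rceil\}$\;
\For{$h=\gamma$, and then $k$ times for $h=\zeta/k$,}{
$u\gets\argmin_{x\in\cvxs}\ \ip hx+\frac12\|x-u\|_H^2$\;
update $\nu_e$ for the attached springs\;
detach those with $|\nu_e|\ge\rho$ and update $H$\;
}
\caption{Spring Step}\label{al:step}
\end{algorithm}

Lemma~\ref{lem:step} gives the usual regret bound for STEP, with a gain of
$\nu_e^2/2$ for each spring. This gain limits how many springs can be
overstretched. Rank-one changes of metric are familiar from the ellipsoid
method, its combination with subgradient steps \cite{RN21} and the Online
Newton Step \cite{HAK07}. The idea of discarding cuts comes from
\cite{Vai96,AV95}. We claim nothing new for noiseless problems.

\subsection{The stochastic setting}
We replace $\sigma$ by $\max\{\sigma,\varepsilon/D\}$, rescale so that
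$D=\sigma=1$, and enlarge $G$ if needed so that $G\ge2$. Then
$\varepsilon\le1$. Let $\tau\le1/40$ be a small universal constant. Define
weights $w_j=(1+\tau^2)^{j/2}/G$ for $j\ge0$, let $n$ be the number of weights
that are at most $1$, and set
\begin{equation}\label{eq:param}
\begin{gathered}
M=\frac{40nN}{\tau^2}\log\frac{40(G+1)^2}{\tau^2},\qquad
L=\Big\lceil\frac{nM}{\tau^2}\Big\rceil,\qquad
J=\Big\lceil\frac{n}{\tau^2\varepsilon^{2/3}}\Big\rceil,\\
T=\Big\lceil\frac{LJ}{\tau^2}+\frac1{\tau^4\varepsilon^2}\Big\rceil,\qquad
\rho=\frac{\varepsilon}{\tau^2},\qquad P=\rho\varepsilon T,\qquad
\alpha=\frac1{\rho\sqrt J}.
\end{gathered}
\end{equation}
Note that $P=\tau^2\rho^2T\ge\tau^{-6}$ and $\varepsilon J^{3/2}\ge n$.

The algorithm keeps an \emph{archive} of \emph{records}. A record contains a
previously queried point $x$ and several \emph{slots}. Each slot has one of the
weights $w_j$ and holds its own estimate of $g(x)$. A free slot can be used to
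create a spring, and it then stays busy until that spring is \emph{settled}.
Springs of a record that has left the archive are still settled in the usual
way. We call the method \emph{Spring Preconditioned Stochastic Gradient
Descent}, abb.~SPSGD and pseudocode~\ref{al:spsgd}. There $\pi_G$ is the
projection onto the ball of radius $G$ about the origin.

\begin{algorithm}
\KwIn{$u_1=\bar u_1\in\cvxs$, the parameters \eqref{eq:param}; the archive is
empty.}
\KwOut{$\uend=\sum_tc_tu_t/\sum_tc_t$.}
\For{$t\gets1$ \KwTo $T$}{
$\gamma_t\gets0$, $\zeta_t\gets0$, $c_t\gets0$\;
\eIf{some unsettled spring is detached or was created at time $t-L$}{
$e\gets$ the oldest such spring; detach it if it is attached\;
$x,w,a\gets$ the point, the weight and the estimate of its slot\;
$\omega_e\gets\nu_e-2\rho$; $\tilde g_e\gets$ a query at $x$;
$\zeta_t\gets\omega_ew(\tilde g_e-a)$\;
replace the estimate by $a+\alpha\omega_ew(p_e-u_t)$; $e$ is now settled\;
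}{
$g'_t\gets\pi_G(\text{a query at }u_t)$; $g''_t\gets$ a second query at $u_t$\;
$c_t\gets\min\{1,\tau/\|g'_t\|_{H^{-1}}\}$\;
$\gamma_t\gets9\rho c_tg'_t$; $\zeta_t\gets9\rho c_t(g''_t-g'_t)$\;
\uIf{$c_t<1$ and the archive has a free slot of weight $\le c_t$}{
take a free slot of least weight $w$, with estimate $a$\;
attach a spring with $b_e=wa$, $p_e=u_t$; $\gamma_t\gets\gamma_t-2\rho b_e$\;
}
\ElseIf{$c_t<1$ and a fresh coin of bias $1/J$ shows heads}{
$\hat a\gets\pi_G(\text{mean of $J$ queries at }u_t)$\;
\If{$c_t\|\hat a\|_{H^{-1}}\ge\tau/2$}{
add a record with point $u_t$ and, for each $w_j\le c_t$, a slot of weight
$w_j$ holding $\hat a$\;}
}
}
remove each record that has created $J$ springs, or whose estimates have
received updates of total length more than $1$\;
$u_{t+1}\gets$ STEP$\big(\gamma_t,\ \zeta_t+\frac PL(u_t-\bar u_t)\big)$\;
$\bar u_{t+1}\gets\bar u_t+(u_t-\bar u_t)/L$\;
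}
\caption{Spring Preconditioned Stochastic Gradient Descent}\label{al:spsgd}
\end{algorithm}

SPSGD treats the three issues as follows:
\begin{itemize}
\item[\textbf{I1:}] a stored estimate is never trusted as a constraint. When a
spring is settled, one fresh query replaces the force that it has exerted by an
unbiased one, much as in SAGA \cite{DBL14}.
\item[\textbf{I2:}] old gradients receive only \emph{nonpositive} total
weights $\omega_e$. By Lemma~\ref{lem:reverse}, the reverse of an old cut is an
approximately valid cut through the \emph{current} point, wherever that point
is. Its error is paid for by the ordinary gradient steps, because the archive
is a random sample of those steps.
\item[\textbf{I3:}] the remaining error is linear in the stored estimate, with
a coefficient that we observe. Online gradient descent \cite{Zin03} on the
estimate then controls it, although we never observe the error itself. A pull
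towards the moving average $\bar u_t$, as in \cite{ZCL15}, keeps the
coefficients small.
\end{itemize}
Online learning of a matrix inside an optimization method appears in
\cite{JJM23}. The Frobenius error of a learned matrix serves as a potential for
matrix games in \cite{KOS25}.

The exponent $2/3$ can be read off as follows. There are $\tilde O(N)$ records,
each costs $J$ queries, and each adds about $J^{-1/2}$ to the regret. After
$\tilde O(NJ)$ steps the error is thus about $J^{-3/2}$.

\subsection{Summary}
Our results, in the original units, are the following.
\begin{itemize}
\item Theorem~\ref{thm:upper} shows that for a universal $C_0$ and all
$0\le\theta\le\varepsilon/C_0$,
\[
Q_\theta=O\big(\kappa^2+N(1+\kappa^{2/3})\log^4\chi\big).
\]
In particular the optimal statistical error $O(\sigma D/\sqrt T)$, with a
universal constant, is attained once the number of queries $T$ exceeds
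$N^{3/2}$ times logarithms.
\item Theorem~\ref{thm:inexact} gives a matching lower bound for inexact
oracles. Together with the bound for SGD it answers \textbf{Q1} for every fixed
ratio $\theta/\varepsilon\in(0,1/C_0]$:
\[
Q_\theta=\tilde\Theta\Big(\kappa^2+\min\big\{\chi^2,\
N(1+\kappa^{2/3})\big\}\Big).
\]
For these oracles SGD is optimal precisely when $\chi^2$ is at most
$\kappa^2+N(1+\kappa^{2/3})$, up to logarithms. Otherwise SPSGD is.
\item Theorem~\ref{thm:exact} shows that
$Q_0=\tilde\Omega(\kappa^2+N(1+\kappa^{4/13}))$ when
$\chi\ge16(1+\kappa)\sqrt N$. The answer to \textbf{Q2} is therefore no.
\end{itemize}
For exact oracles we do not determine the exponent, which lies in $[4/13,2/3]$.
The matching bound of Theorem~\ref{thm:inexact} uses both that $\theta>0$ and
that the errors may depend on the past. Note also that the model returned by
SPSGD is a weighted average of its iterates.

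Section~\ref{sec:det} contains the estimates that hold along every trajectory.
Section~\ref{sec:stoch} analyzes SPSGD, and Section~\ref{sec:lower} proves the
lower bounds.

\section{The deterministic estimates}\label{sec:det}
This section bounds the effect of one step, of one reversed cut, and the size
of the archive. No probability is involved.

\subsection{Analysis of STEP}
Summing over all the springs created so far, let
\[
\Phi=\frac P2\|u-\uopt\|^2+\sum_e\Big(\frac{\nu_e^2}2
+\nu_e\ip{b_e}{p_e-\uopt}\Big).
\]
Creating or detaching a spring does not change $\Phi$.

\begin{lem}[Analysis of STEP]\label{lem:step}
Let $u,H,\Phi$ be the values before a call of STEP, and let $\Phi^+$ be the
value after it. Assume that $\|\gamma\|_{H^{-1}}\le\rho$ and that the attached
springs have $|\nu_e|<\rho$. Then these springs have $|\nu_e|\le2\rho$ after
the call, and
\[
\ip{\gamma+\zeta}{u-\uopt}+\Phi^+-\Phi\le\|\gamma\|_{H^{-1}}^2+\|\zeta\|^2/P.
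\]
\end{lem}
\begin{proof}
Consider one pass of the loop, with its own $u$, $H$ and $h$. Since $H\succeq
PI$, we have $\|h\|_{H^{-1}}\le\rho$ in every pass. The new point is the
projection of $u-H^{-1}h$ onto $\cvxs$ in the $H$-norm, so it lies within
$H$-distance $\|h\|_{H^{-1}}$ of $u$. As $b_eb_e^\top\preceq H$, each stretch
changes by at most $\rho$. This proves the first claim.

The term of an attached spring in $\Phi$ equals
$\frac12\ip{b_e}{u-\uopt}^2-\frac12\ip{b_e}{p_e-\uopt}^2$. During the pass,
$\Phi$ is therefore $\frac12\|u-\uopt\|_H^2$ plus a constant. Projections are
nonexpansive, so $\Phi$ increases by at most
\[
-\ip h{u-\uopt}+\tfrac12\|h\|_{H^{-1}}^2.
\]
Put $A=\|\gamma\|_{H^{-1}}$ and $B=\|\zeta\|/\sqrt P$. Before the $i$-th pass
with $h=\zeta/k$, the iterate is within Euclidean distance
$(A+(i-1)B/k)/\sqrt P$ of its initial position. Summing over the passes, the
left hand side in the statement is at most
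\[
\frac{A^2}2+\sum_{i=1}^k\Big[\frac{B^2}{2k^2}
+\frac Bk\Big(A+\frac{(i-1)B}k\Big)\Big]=\frac{(A+B)^2}2\le A^2+B^2.\qedhere
\]
\end{proof}

\subsection{Reversing old cuts}
For a queried point $u$ define its \emph{slack}
$s(u)=\ip{g(u)}{u-\uopt}+\theta$.

\begin{lem}[Reversed cuts]\label{lem:reverse}
For all queried points $u$ and $x$,
\[
0\le f(u)-f(\uopt)\le s(u),\qquad \ip{g(x)}{u-\uopt}\le s(u)+s(x).
\]
\end{lem}
\begin{proof}
The first claim is \eqref{eq:subgrad}. Using \eqref{eq:subgrad} at $x$, we get
$\ip{g(x)}{u-x}\le f(u)-f(x)+\theta\le s(u)+\theta$. Now add
$\ip{g(x)}{x-\uopt}=s(x)-\theta$.
\end{proof}

\subsection{Geometry of the archive}
Call $t$ a \emph{gradient iteration} if $c_t>0$. At such an iteration every
busy slot has an attached spring. The vector of this spring is the weight of
the slot times its current estimate, because an estimate changes only when its
own spring is settled. Moreover, the estimates of a record in the archive are
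within distance $1$ of each other and of their initial value $\hat a$. In
particular they have norm at most $G+1$.

\begin{lem}[New springs are weak]\label{lem:weak}
When a spring is created, $\|b_e\|_{H^{-1}}\le2\tau$. Consequently every call
of STEP has $\|\gamma_t\|_{H^{-1}}\le13\tau\rho\le\rho$, and every spring has
$\omega_e\in[-4\rho,0]$.
\end{lem}
\begin{proof}
Let the slot used have weight $w_k$, and let $a_j$ be the estimate in the slot
of weight $w_j$ of the same record. The slots with $j<k$ are busy. We have
$w_k^2=w_0^2+\tau^2\sum_{j<k}w_j^2\le1$ and $w_0\|a_k\|\le3/2$. For every $y$,
the inequality $\ip{a_k}y^2\le2\ip{a_j}y^2+2\|y\|^2$ gives
\[
w_k^2\ip{a_k}y^2\le\Big(\frac94+2\Big)\|y\|^2
+2\tau^2\sum_{j<k}w_j^2\ip{a_j}y^2\le2\tau^2\|y\|_H^2,
\]
since $\tau^2P\ge3$. This is the first claim. Attaching the spring only
increases $H$, so $\|\gamma_t\|_{H^{-1}}\le9\tau\rho+4\tau\rho$. The last claim
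follows from Lemma~\ref{lem:step}.
\end{proof}

\begin{lem}[Size of the archive]\label{lem:size}
The archive never contains more than $M$ records.
\end{lem}
\begin{proof}
Fix the end of an iteration and an index $k$. Consider the $m$ records then in
the archive whose largest weight is $w_k$. Let $a^1,\dots,a^m$ be the estimates
in their slots of weight $w_k$. We follow in time the matrix
\[
B=PI+w_k^2\sum_ia^i(a^i)^\top,
\]
where the sum is over those of the $m$ records that have already been added.

When one of them is added, at time $t$, we have $w_k\le c_t<w_{k+1}$ and no
slot of weight $w_k$ was free. Hence $H\succeq B$ and
$w_k\|\hat a\|_{B^{-1}}\ge\tau/3$. So $\log\det B$ increases by at least
$\log(1+\tau^2/9)\ge\tau^2/10$.

The gradient of $\log\det B$ in $a^i$ is $2w_k^2B^{-1}a^i$. Its norm is at most
$2/\sqrt P\le\tau^2/20$, because $\|w_ka^i\|_{B^{-1}}\le1$ and $B\succeq PI$.
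Each $a^i$ travels a total length at most $1$. Bounding the final determinant
by the trace, we obtain
\[
\frac{m\tau^2}{20}\le\log\det(B/P)\le N\log\Big(1+\frac mN(G+1)^2\Big).
\]
With $\mu=\tau^2/40$, the last logarithm is at most
$\mu m/N+\log((G+1)^2/\mu)$. It follows that $m\le M/n$, and there are $n$
possible values of $k$.
\end{proof}

\section{The stochastic case}\label{sec:stoch}
\subsection{Analysis of SPSGD}
A single inequality, \eqref{eq:master} below, controls the regret, the number
of overstretched springs and the movement of the iterate. The last two are then
used to show that most iterations have $c_t=1$.

\begin{thm}[Analysis of SPSGD]\label{thm:upper}
There are universal constants $C_0\ge6$ and $C$ such that, if
$0\le\theta\le\varepsilon/C_0$, then
\[
Q_\theta\le C\big(\kappa^2+N(1+\kappa^{2/3})\log^4\chi\big).
\]
\end{thm}
\begin{proof}
We work in the normalization of \eqref{eq:param}. We assume
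$\theta\le\varepsilon$ and prove that, with probability at least $2/3$, SPSGD
makes at most $27T$ queries and has error $O(\varepsilon)$. Once $\tau$ is
fixed, $T$ is at most a constant times
$\varepsilon^{-2}+N\varepsilon^{-2/3}\log^4G$. The theorem then follows by
dividing the target accuracy by a constant and aborting any run that exceeds
$27T$ queries. In the proof, the constants in $O(\cdot)$ are universal and do
not depend on $\tau$.

For the analysis only, we let the loop run for $L$ further iterations in which
the gradient branch is skipped. At most one spring is created per iteration,
and the oldest is served first. So every spring is settled within $L$
iterations of its creation.

For a spring $e$, let $x_e,w_e,a_e$ be the point, weight and estimate from
which it was made, and let $p'_e$ be the iterate at which it is settled. From
now on $\nu_e$ is its final stretch. Write $s_t=s(u_t)$ at gradient iterations
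and $s_t=0$ otherwise. Put $d_t=u_t-\bar u_t$ and $R=\sum_t\|d_t\|^2$.

\MakeStep{Step 1: Summing the steps.}
The update of $\bar u_t$ gives
\[
\frac PL\ip{d_t}{u_t-\uopt}=\frac PL\Big(1-\frac1{2L}\Big)\|d_t\|^2
+\frac P2\big(\|\bar u_{t+1}-\uopt\|^2-\|\bar u_t-\uopt\|^2\big).
\]
Also $\|\zeta_t+\frac PLd_t\|^2\le2\|\zeta_t\|^2+2P^2\|d_t\|^2/L^2$, and
$L\ge5$. By Lemma~\ref{lem:weak}, the terms $\|\gamma_t\|^2_{H^{-1}}$ add up to
at most $169\tau^2\rho^2T=169P$. Summing Lemma~\ref{lem:step} over $t$, we get
\begin{multline}\label{eq:sum}
\sum_t\ip{\gamma_t+\zeta_t}{u_t-\uopt}
+\sum_e\Big(\frac{\nu_e^2}2+\nu_e\ip{b_e}{p_e-\uopt}\Big)+\frac{PR}{2L}\\
\le170P+\frac2P\sum_t\|\zeta_t\|^2.
\end{multline}

\MakeStep{Step 2: The noise.}
The expected number of heads is at most $T/J$. Each batch has mean square error
at most $1/J$, and $\pi_G$ does not increase errors. Summing over all the
records ever added, with their points $x$ and initial estimates $\hat a$,
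\begin{equation}\label{eq:batch}
E\sum_{\rm records}\|\hat a-g(x)\|^2\le T/J^2.
\end{equation}
At a gradient iteration $\|g''_t-g'_t\|^2$ has conditional mean at most $4$. At
a settlement,
$\|\tilde g_e-a_e\|\le\|\tilde g_e-g(x_e)\|+\|\hat a-g(x_e)\|+1$. There are at
most $T$ springs, and at most $J$ per record. Hence
$E\sum_t\|\zeta_t\|^2=O(\rho^2T)$. Since $\rho^2T/P=\tau^{-2}\le P$, the right
hand side of \eqref{eq:sum} has expectation $O(P)$.

We now regroup the inner products on the left. A gradient iteration contributes
$9\rho c_t\ip{g''_t}{u_t-\uopt}$. A spring contributes, through its creation,
its stretch and its settlement,
\[
\omega_ew_e\big(\ip{a_e}{p_e-\uopt}+\ip{\tilde g_e-a_e}{p'_e-\uopt}\big).
\]
The coefficients of $g''_t$ and $\tilde g_e$ are determined before these
queries are made. In expectation we may thus replace them by $g(u_t)$ and
$g(x_e)$. Put $h_e=\omega_ew_e(p_e-p'_e)$ and use $9\rho\theta T\le9P$. We
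obtain
\begin{equation}\label{eq:mean}
E\Big[9\rho\sum_tc_ts_t+X_1+X_2+\sum_e\frac{\nu_e^2}2+\frac{PR}{2L}\Big]\le O(P),
\end{equation}
where
\[
X_1=\sum_e\omega_ew_e\ip{g(x_e)}{p_e-\uopt},\qquad
X_2=\sum_e\ip{a_e-g(x_e)}{h_e}.
\]

\MakeStep{Step 3: Paying for the reversed cuts.}
Suppose that $e$ is created at time $t$ from a record added at time $i$. Then
$w_e\le\min\{c_t,c_i\}$ and $-4\rho\le\omega_e\le0$. By
Lemma~\ref{lem:reverse}, the term of $e$ in $X_1$ is at least
$-4\rho(c_ts_t+c_is_i)$. Each record creates at most $J$ springs, so
\[
X_1\ge-4\rho\sum_tc_ts_t-4\rho J\sum_{i:\ \text{heads at time }i}c_is_i.
\]
The coin is tossed after $c_is_i\ge0$ has been determined. Therefore
\begin{equation}\label{eq:X1}
EX_1\ge-8\rho\,E\sum_tc_ts_t.
\end{equation}

\MakeStep{Step 4: Learning the estimates.}
If $e$ is created at time $t$ and settled at time $t'\le t+L$, then
$p_e-p'_e=d_t-d_{t'}-\frac1L\sum_{t\le i<t'}d_i$. Thus
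\[
\|p_e-p'_e\|^2\le3\|d_t\|^2+3\|d_{t'}\|^2+\frac3L\sum_{t\le i<t'}\|d_i\|^2.
\]
Each iteration creates or settles at most one spring, and it lies in at most
$L$ of the intervals $[t,t')$. Hence
\begin{equation}\label{eq:move}
\sum_e\|p_e-p'_e\|^2\le6R.
\end{equation}
Settling $e$ replaces the estimate $a_e$ by $a_e+\alpha h_e$, and
\[
\ip{a_e-g(x_e)}{h_e}=
\frac{\|a_e+\alpha h_e-g(x_e)\|^2-\|a_e-g(x_e)\|^2}{2\alpha}
-\frac\alpha2\|h_e\|^2.
\]
The fraction telescopes over the successive springs of one slot. A record has
at most $n$ slots, and $\|h_e\|\le4\rho\|p_e-p'_e\|$. So \eqref{eq:batch} and
\eqref{eq:move} give
\begin{equation}\label{eq:X2}
EX_2\ge-\frac{n\rho T}{2J^{3/2}}-\frac{48\rho}{\sqrt J}ER\ge-P-\frac P{4L}ER.
\end{equation}
The last inequality uses $\varepsilon J^{3/2}\ge n$ and
$P/(4L)\ge\rho\varepsilon J/(4\tau^2)\ge400\rho/\sqrt J$. This is where the
choice of $J$ matters.

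Let $F$ be the number of springs with $|\nu_e|\ge\rho$. Substituting
\eqref{eq:X1} and \eqref{eq:X2} in \eqref{eq:mean} yields
\begin{equation}\label{eq:master}
E\Big[\rho\sum_tc_ts_t+\frac{\rho^2F}2+\frac{PR}{4L}\Big]=O(P).
\end{equation}
All three terms are nonnegative, and so
\begin{equation}\label{eq:three}
E\sum_tc_ts_t=O(\varepsilon T),\qquad EF=O(\tau^2T),\qquad ER=O(L).
\end{equation}

\MakeStep{Step 5: Counting the springs.}
Let $S$ be the number of springs and $K$ the number of records ever added. Then
$EK\le T/J$. A spring that is not counted in $F$ keeps its slot busy for $L$
iterations. If a record is in the archive during $\ell$ of the first $T$
iterations, each of its slots thus creates at most $1+\ell/L$ such springs. By
Lemma~\ref{lem:size} the numbers $\ell$ add up to at most $MT$. Hence
\[
ES\le EF+\frac{nT}J+\frac{nMT}L=O(\tau^2T).
\]

\MakeStep{Step 6: Counting the coin tosses.}
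Let $V=\alpha\sum_e\|h_e\|$ be the total length of all the updates of
estimates. By Cauchy--Schwarz, \eqref{eq:move} and \eqref{eq:three},
\[
J\,EV\le4\sqrt{6JT\,ER}=O(\sqrt{JTL})=O(\tau T).
\]
A record leaves the archive only after $J$ springs, or after updates of total
length more than $1$. So $K\le M+S/J+V$, and $J\,EK=O(\tau T)$.

Let $U$ be the number of gradient iterations with $c_t<1$ that create no
spring. These are the iterations at which the coin is tossed, so the expected
number of heads is $EU/J$. At such an iteration $c_t\|g'_t\|_{H^{-1}}=\tau$. If
heads does not lead to a new record, then
$\|\hat a-g'_t\|\ge\tau\sqrt P/2\ge1/(2\tau^2)$. By Chebyshev's inequality,
heads and this event occur together at time $t$ with probability at most
$16\tau^4/J$. Therefore
\[
EU\le J\,EK+16\tau^4T=O(\tau T).
\]

\MakeStep{Step 7: Conclusion.}
All but at most $2S+U$ of the first $T$ iterations have $c_t=1$. Fix $\tau$ so
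small that $E[2S+U]\le T/18$. The expected number of queries in these $T$
iterations is at most $3T$. By Markov's inequality, each of the following fails
with probability at most $1/9$:
\[
\sum_tc_t\ge T/2,\qquad \sum_tc_ts_t=O(\varepsilon T),\qquad
\text{at most $27T$ queries are made}.
\]
When all three hold, convexity and Lemma~\ref{lem:reverse} give
\[
f(\uend)-f(\uopt)\le\frac{\sum_tc_ts_t}{\sum_tc_t}=O(\varepsilon).\qedhere
\]
\end{proof}

\begin{rem}[High probability]
For $\theta=0$ the failure probability can be lowered to any $p$, at the price
of factors polynomial in $\log(1/p)$ and $\log\chi$. We use the bisection idea
of \cite{SZ23,MOSZ25}. Among $k=\lceil\log(2/p)\rceil$ runs, one succeeds
except with probability $p/2$. Put $\varepsilon'=\varepsilon/(2k)$ and merge
the outputs one at a time, by bisection on the segment joining two candidates,
parametrized by $[0,1]$. A median of means gives the slope within
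$\varepsilon'$, except with probability $p'$, from
$O((1+k^2\kappa^2)\log(1/p'))$ queries. If the estimate has absolute value at
most $\varepsilon'$, the current point is $2\varepsilon'$-optimal on the
segment. Otherwise its sign is correct, and $\lceil\log_2(2k\chi)\rceil$
halvings suffice. The final error is at most $2\varepsilon$.
\end{rem}

\section{Lower bounds}\label{sec:lower}
The hard objectives have a narrow valley, whose slope is hidden by the noise.
Following the valley in a new direction costs about $N$ queries, and we force
the algorithm to do this in many directions.

In this section we rescale so that $\varepsilon=1/4$ and $\cvxs$ is the ball of
radius $2$ about the origin. Then $\sigma=\kappa/16$ and $G=\chi/16\ge1$. The
notation of the previous two sections is no longer in force.

\subsection{Two classical bounds}
The next bounds go back to \cite{NY83}. We include the short proofs.

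\begin{lem}\label{lem:classical}
One has $Q_0=\Omega(\kappa^2)$ and $Q_0=\Omega(\min\{\chi^2,N\}/\log(2N))$.
\end{lem}
\begin{proof}
Take $f(u)=\pm u_1$, with Gaussian noise of variance $\sigma^2$ in the first
coordinate. A successful output identifies the sign. By Pinsker's inequality,
after $T$ queries the two laws of the transcript are within $\sqrt T/\sigma$ in
total variation. So $T\ge\sigma^2/9$.

Next let $m=\min\{N,\lfloor G^2\rfloor\}$ and take
$f(u)=\max_{j\le m}|Gu_j-b_j|$ without noise, with $b$ uniform in
$\{\pm1\}^m$. A successful output identifies $b$, and there are $2m$ possible
answers. So $(2m)^T\ge\frac23\,2^m$.
\end{proof}

\subsection{A hidden valley}
Take integers $k\ge2$, $1\le r\le k$ and $m$, and numbers
$\delta,\eta\in(0,1)$. Put
\[
\lambda=40\log(2N),\qquad q=\lceil\lambda/\eta^2\rceil,\qquad
\beta=28/\delta,\qquad T_0=\frac{rm}{4\log(48m)},
\]
and assume that
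\begin{equation}\label{eq:cond}
kq\le m\le N/2,\qquad\sigma^2\ge\beta^2k^3q,\qquad G^2\ge144\beta^2km\lambda.
\end{equation}
We write the first $kq+m$ coordinates of $u$ as
\[
\Big(\frac z{\sqrt k},\ \frac y{10\beta\sqrt{km}}\Big),\qquad
z=(z_1,\dots,z_k)\in(\real^q)^k,\quad y\in\real^m.
\]
The objectives will not depend on the other coordinates, and we describe
gradients with respect to $(z,y)$.

Draw independently $v_1,\dots,v_k$ uniform in $\{\pm q^{-1/2}\}^q$ and
$a_1,\dots,a_m$ with law $\mathcal N(0,\beta^2I_{kq})$. Define
\[
t_i(z)=\ip{v_i}{z_i},\qquad\Gamma(u)=\max_{j\le m}|y_j-\ip{a_j}z|.
\]
Let $u^*$ be the point with $z=(v_1,\dots,v_k)$, $\Gamma=0$, and the other
coordinates zero. By Hoeffding's inequality \cite{Hoe63}, for every fixed
$w=(w_1,\dots,w_k)$ of norm at most $1$,
\begin{equation}\label{eq:hoeff}
\Pr\Big(\sum_i\ip{w_i}{v_i}>\eta\Big)\le e^{-q\eta^2/2}\le(2N)^{-20}.
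\end{equation}
Since $k\le N$ and $T_0\le N^2$, a union of $4k(T_0+1)$ such events has
probability below $0.01$.

\begin{defn}[Valley oracles]
A \emph{valley oracle} answers each query with the sum of the following:
\begin{enumerate}
\item a vector in the $z$-coordinates, of norm at most $\beta$, determined by
$v_1,\dots,v_k$, the queries so far, and three arbitrary bits per query;
\item possibly, the gradient of one of the functions $\pm(y_j-\ip{a_j}z)$, in
which case we say that row $j$ is \emph{returned};
\item independent $\mathcal N(0,\beta^2rI_{kq})$ noise in the $z$-coordinates.
\end{enumerate}
We scan the queries in order while maintaining a subspace $S$, initially
$\{0\}$. A query with $\Gamma\le7$ and $\dist(z,S)\ge\delta$ is \emph{picked},
and $S$ is then replaced by the span of $S$ and $z$.
\end{defn}

\begin{lem}[Few directions can be followed]\label{lem:valley}
In the $u$-coordinates, a valley oracle has variance at most $\sigma^2$. With
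probability at least $0.98$, $u^*\in\cvxs$ and all its mean answers have norm
at most $G$. If an algorithm makes at most $T_0$ queries, then with probability
at least $0.99$ fewer than $r$ of them are picked.
\end{lem}
\begin{proof}
The variance is $k\cdot\beta^2r\cdot kq\le\sigma^2$. At $u^*$ we have
$\|z\|^2=k$ and $E\|y\|^2=\beta^2km$, so $u^*\in\cvxs$ with probability at
least $0.99$. With probability at least $0.99$, all entries of the $a_j$ have
absolute value at most $\beta\sqrt\lambda$. The mean answers then have norm at
most $\sqrt k(\beta+\beta\sqrt{kq\lambda})+10\beta\sqrt{km}\le G$.

For the last claim assume that exactly $\lfloor T_0\rfloor$ queries are made.
As the noise is symmetric, we may generate it so that the $i$-th return of row
$j$ involves $a_j$ only through $a_j+\xi_{ji}$, with the $\xi_{ji}$ independent
and of law $\mathcal N(0,\beta^2rI)$. Give each query a symbol that lists its
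three bits, the row and sign returned if any, and whether it is among the first
$r$ picks. There are at most $48m$ symbols.

Fix a sequence of symbols. Call a row \emph{heavy} if it is returned more than
$r$ times in this sequence. At most $m/2$ rows are heavy. Condition on the
following data:
\begin{itemize}
\item the $v_i$, the coins of the algorithm, and the noise of the answers that
return no row;
\item the vectors $a_j+\xi_{ji}$ for all $j$ and all $i\le r$;
\item $a_j$ and all the $\xi_{ji}$ for the heavy rows.
\end{itemize}
These data determine the queries of any run that has the given symbols. Under
this conditioning the other rows are independent Gaussian vectors with
covariance $\frac12\beta^2I$.

Suppose that the symbols mark $r$ queries, each with its $z$ at distance at
least $\delta$ from the span of the earlier marked ones. Let $j$ be a row that
is not heavy. Given its values at the earlier marked queries, $\ip{a_j}z$ is
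Gaussian with variance at least $\beta^2\delta^2/2$. It is thus within $7$ of
$y_j$ with probability at most $14/(\sqrt\pi\beta\delta)<1/e$. So $\Gamma\le7$
holds at all the marked queries with probability at most $e^{-rm/2}$. A union
bound over the sequences of symbols gives
$(48m)^{T_0}e^{-rm/2}=e^{-rm/4}<0.01$, since $m\ge\lambda>20$.
\end{proof}

\subsection{Inexact oracles}
We combine the valley with a chain of hidden directions, in the manner of
\cite{Nem94}. A wall, inspired by \cite{BJLLS19}, keeps the useful queries
close to the part of the chain that is already known.

\begin{thm}[Optimality of SPSGD]\label{thm:inexact}
If $\theta>0$, there is a $c>0$, depending only on $\theta/\varepsilon$, such
that
\[
Q_\theta\ge c\Big(\kappa^2+
\frac{\min\{\chi^2,N(1+\kappa^{2/3})\}}{\log^2(2N)}\Big).
\]
\end{thm}
\begin{proof}
Let $\gamma=\min\{\theta/3,1/10\}$, $\delta=\gamma/10$, $\eta=\gamma\delta$ and
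$r=\lceil(k-1)\gamma^2/4\rceil$. We first show that \eqref{eq:cond} implies
$Q_\theta>T_0$.

\MakeStep{Step 1: The objective and the oracle.}
Let $V_i=(v_1,\dots,v_i,0,\dots,0)$ and let $\Delta_l$ be the convex hull of
$V_0=0,V_1,\dots,V_l$. Define
\[
f_l(u)=\max\Big\{\Gamma(u),\ \frac{\dist(z,\Delta_l)}\delta,\
\max_{i\le l}(1-t_i(z))\Big\}.
\]
The objective is $f=f_k$, and its minimum is $f(u^*)=0$.

The oracle keeps a \emph{stage} $l$, initially $1$. At a new query $u$, if
$l<k$ and $f_l(u)<1-\gamma$, it increases $l$ by one. We then say that the
query \emph{completes} the old stage. In either case it takes as $g(u)$ the
gradient of a maximal term of $f_l$, for the current $l$. Should this vector
violate \eqref{eq:subgrad}, it uses a maximal term of $f$ instead. This is a
valley oracle. The \emph{ideal} run is the one in which this last correction is
never made. In the ideal run the $v_i$ with $i>l$ are, at all times,
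independent of the history.

\MakeStep{Step 2: The correction is unlikely.}
It is never needed if $l=k$, so let $l<k$. When the oracle answers,
$f_l(u)\ge1-\gamma$. Indeed, if the stage has just been increased, then
$\|z_l\|\le\dist(z,\Delta_{l-1})<\delta$ and so $1-t_l(z)>1-\gamma$. For $i>l$
it follows that
\[
1-t_i(z)\le1+\dist(z,\Delta_l)\le1+\delta f_l(u)\le f_l(u)+2\gamma.
\]
Hence $f(u)\le f_l(u)+2\gamma$.

The affine terms of $f_l$ are minorants of $f$. If the distance is the maximal
term, its linearization at $z$ is
$z'\mapsto(\ip w{z'}-\max_{i\le l}\ip w{V_i})/\delta$ for a unit vector $w$.
This function is at most $f+\eta/\delta=f+\gamma$, provided that
\begin{equation}\label{eq:typ}
\ip w{V_i-V_l}\le\eta\qquad\text{for all }i>l.
\end{equation}
In that case \eqref{eq:subgrad} holds with error $3\gamma\le\theta$.

By \eqref{eq:hoeff}, with probability at least $0.99$ the ideal run satisfies
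\eqref{eq:typ} throughout, and its output has $t_k(z)\le\eta\|z_k\|$ if its
final stage is below $k$. The real run then coincides with the ideal one. An
output with $f\le1/4$ has $\|z_k\|\le2$ and $t_k(z)\ge3/4>2\eta$. So on this
event a successful algorithm completes all the stages $l<k$.

\MakeStep{Step 3: Completing the stages needs many directions.}
Let $S$ be the final subspace of the scan. The query that completes stage $l$
has $\Gamma<1$, so its $z$ is within $\delta$ of $S$. It also has
$t_l(z)>\gamma$, and $z$ is within $\delta$ of a point
$p=\sum_{1\le i\le l}\mu_iV_i$ of $\Delta_l$. Thus
$\mu_l=t_l(p)\ge\gamma-\delta$.

The linear map $\Psi=(t_1-t_2,\dots,t_{k-1}-t_k,t_k)$ has norm at most $2$. It
sends $p$ to $\mu=(\mu_1,\dots,\mu_l,0,\dots,0)$. So $\mu$ is within $4\delta$
of $\Psi(S)$, and $\|\mu\|\le1$. Let $\Pi$ be the orthogonal projection onto
$\Psi(S)$ and $e_l$ the $l$-th basis vector. Then
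\[
\gamma-\delta\le\ip\mu{e_l}\le\|\Pi e_l\|+4\delta,
\]
so that $\|\Pi e_l\|\ge\gamma/2$. Summing the squares over $l<k$ gives
$\dim S\ge(k-1)\gamma^2/4$. At least $r$ queries are therefore picked.

By Lemma~\ref{lem:valley}, an algorithm with at most $T_0$ queries reaches
$f\le1/4$ with probability at most $0.02$. The random instance satisfies
Definition~\ref{defn:oracle}, with $u^*\in\cvxs$, with probability at least
$0.98$. Hence $Q_\theta>T_0$.

\MakeStep{Step 4: Choice of the parameters.}
Constants may now depend on $\gamma$, so that $\beta=\Theta(1)$ and
$q=\Theta(\lambda)$. Let $X=\min\{\chi^2,N(1+\kappa^{2/3})\}$. Since
$Q_\theta\ge Q_0=\Omega(\kappa^2)$, it suffices to prove
$Q_\theta=\Omega(X/\lambda^2)$.

Take the largest $k$ with $\beta^2k^3q\le\sigma^2$. If $k<2$, then
$\kappa^2=O(\lambda)$ and Lemma~\ref{lem:classical} gives the claim. Otherwise
take the largest $m\le N/2$ with $144\beta^2km\lambda\le G^2$. Then
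$X=O(k(m+1)\lambda)$. If $m<kq$, then $X=O(\kappa^2\lambda)$ and
Lemma~\ref{lem:classical} applies again. If $m\ge kq$, then \eqref{eq:cond}
holds and $Q_\theta>T_0=\Omega(km/\lambda)=\Omega(X/\lambda^2)$.
\end{proof}

\subsection{Exact oracles}
An exact oracle cannot withhold a term that is maximal. We therefore order the
terms of the chain by offsets of size $1/k$, as in \cite{Nem94}, and give each
block a wall of the type used in \cite{BJLLS19}. This lowers the exponent.

\begin{thm}[The costs do not add]\label{thm:exact}
There is a universal $c>0$ such that, if $\chi\ge16(1+\kappa)\sqrt N$, then
\[
Q_0\ge c\Big(\kappa^2+\frac{N(1+\kappa^{4/13})}{\log^2(2N)}\Big).
\]
\end{thm}
\begin{proof}
Let
\[
\gamma=\frac1{4k},\quad\delta=\frac\gamma2,\quad\eta=\frac1{20k^{3/4}},\quad
\eta'=\frac1{2k^{1/4}},\quad r=\Big\lceil\frac{k-1}2\Big\rceil.
\]
Again we first show that \eqref{eq:cond} implies $Q_0>T_0$.

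\MakeStep{Step 1: The walls.}
Fix a finite ordered $\eta$-net $W$ of the unit sphere of $\real^q$. Let $W_i$
consist of the $w\in W$ with $|\ip w{v_i}|\le\eta$, followed by $0$. Put
$\phi_i(z)=2\eta'\max_{w\in W_i}\ip w{z_i}$. This function is nonnegative,
convex and $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:wall}
|t_i(z)|\le\eta'\|z_i\|\quad\Longrightarrow\quad\phi_i(z)\ge|t_i(z)|.
\end{equation}
To see this, let $z_i\ne0$, and let $z_i^\perp$ be its component orthogonal to
$v_i$. Choose $w\in W$ within $\eta$ of $z_i^\perp/\|z_i^\perp\|$. Then
$w\in W_i$ and $\ip w{z_i}\ge(\sqrt3/2-\eta)\|z_i\|\ge\|z_i\|/2$.

\MakeStep{Step 2: The objective.}
Put $\phi=2\sum_i\phi_i$ and
\[
\psi(z)=2\max_{i\le k,\,w\in W}(\ip w{z_i}-1),\qquad
F_i=1-i\gamma-t_i+\phi_i+2\sum_{j>i}\phi_j.
\]
The objective is the polyhedral convex function
\[
f=\max\{1/10,\ \phi+\Gamma,\ \phi+\psi,\ F_1,\dots,F_k\}.
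\]
At $u^*$ we have $\phi\le4k\eta\eta'=1/10$, so $u^*$ is a minimizer. The oracle
uses the first maximizer in each maximum. Apart from a row, its mean answer has
norm at most $2\sqrt k+2\le\beta$, so it is a valley oracle.

We need two facts. First, no $F_i$ is maximal where $\Gamma>7$. Indeed, with
$Z=\max_i\|z_i\|$ we have $F_i<\phi+1+Z$. If $Z\le6$ then $1+Z<\Gamma$, and
otherwise $1+Z\le\frac32Z-2\le\psi$. Second,
\begin{equation}\label{eq:order}
F_i-F_{i+1}=\gamma+(\phi_i-t_i)+(\phi_{i+1}+t_{i+1}).
\end{equation}

\MakeStep{Step 3: The ideal run.}
The ideal run has a stage $l$, initially $1$. A query \emph{completes} stage
$l<k$, and increases $l$ by one, if $\Gamma\le7$ and $t_l-\phi_l\ge\gamma$.
Each query is then answered as for $f$, except that for $i>l$ the term $F_i$ is
omitted and $W_i$ is replaced by $W$. The $v_i$ with $i>l$ are thus independent
of the history.

By \eqref{eq:hoeff}, with probability at least $0.99$ the following holds for
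every query and for the output, and for every $i$ larger than the stage at
which that point was chosen: $|t_i(z)|\le\eta\|z_i\|$, and the first maximizer
of $\ip w{z_i}$ in $W$ belongs to $W_i$. On this event the replaced walls have
the correct values and gradients.

Also, no omitted term is maximal. Let $l$ be the stage at which the query was
chosen. By \eqref{eq:wall} and \eqref{eq:order} we have
$F_{l+1}>F_{l+2}>\cdots$. If the query does not complete the stage, then either
$\Gamma>7$ or $F_l>F_{l+1}$. So the real run is the ideal one.

If the final stage is below $k$, then \eqref{eq:wall} gives $f\ge F_k\ge3/4$ at
the output. On this event a successful algorithm therefore completes all the
stages $l<k$.

\MakeStep{Step 4: Most stages need a new direction.}
In the ideal run let $S_l$ be the subspace of the scan when stage $l$ begins,
after the query that completes stage $l-1$ has been scanned. It is determined
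before $v_l$ is used. Call stage $l$ \emph{lucky} if $\dim S_l\le k$ and the
projection of $v_l$ onto $\{z_l:z\in S_l\}$ has norm more than $\eta'$. When
$\dim S_l\le k$, the squared norm has mean at most $k/q$. So a stage is lucky
with probability at most $k/(q\eta'^2)\le0.01$. With probability at least
$0.98$, at most half of the stages $l<k$ are lucky.

Suppose that fewer than $r$ queries are picked in all, and let $l$ be a
completed stage that is not lucky. By \eqref{eq:wall}, the $2$-Lipschitz
function $t_l-\phi_l$ is nonpositive on $S_l$. The query that completes the
stage is therefore at distance at least $\gamma/2=\delta$ from $S_l$. So either
it or an earlier query of this stage is picked. If there are at least $(k-1)/2$
such stages, we get $r$ picks, a contradiction.

With Lemma~\ref{lem:valley}, the probability of coming within $1/4$ of
$f(u^*)$ is at most $0.04$. As before, $Q_0>T_0$.

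\MakeStep{Step 5: Choice of the parameters.}
Here $\beta=224k$ and $\beta^2k^3q=\Theta(k^{13/2}\lambda)$. If no $k\ge2$ has
$\beta^2k^3q\le\sigma^2$, then $\kappa^2=O(\lambda)$ and
Lemma~\ref{lem:classical} suffices. Otherwise take the largest such $k$, so
that $1+\kappa^{4/13}=O(k\lambda)$, and let $m=\lfloor N/2\rfloor$. The
condition on $G$ in \eqref{eq:cond} follows from $\chi\ge12\kappa\sqrt N$. If
$m<kq$, then $Nk=O(\kappa^2)$ and Lemma~\ref{lem:classical} suffices. If
$m\ge kq$, then $Q_0>T_0=\Omega(Nk/\lambda)$.
\end{proof}

\begin{rem}
In \cite{MOSZ25} the objective is differentiable on all of $\real^N$, and the
algorithm may query anywhere. This does not change the answer to \textbf{Q2}.
Take $N=\lceil\kappa^2\rceil$ with $\kappa$ large, so that \eqref{eq:cond}
holds. The proof above does not use that the queries or the output lie in
$\cvxs$, and $u^*$ is a global minimizer.

For differentiability, translate $f$ by a uniform vector of the unit ball and
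mollify it. Once $f$, the coins and the noise are fixed, an algorithm has
finitely many possible sequences of queries on the translates of the polyhedral
$f$. So almost surely no query hits a kink. As the radius of mollification
tends to $0$, the run is then unchanged with probability tending to $1$.

Finally, the noise is additive. The instance is thus obtained by sampling the
convex functions $f+\ip\xi\cdot$, with one subgradient per sample.
\end{rem}

\begin{thebibliography}{BJLLS19}
\bibitem[AV95]{AV95} D.~S. Atkinson and P.~M. Vaidya. A cutting plane algorithm
for convex programming that uses analytic centers. \emph{Math. Program.}, 69,
1995.
\bibitem[BJLLS19]{BJLLS19} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and
A.~Sidford. Complexity of highly parallel non-smooth convex optimization.
\emph{NeurIPS}, 2019.
\bibitem[DBL14]{DBL14} A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: a fast
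incremental gradient method with support for non-strongly convex composite
objectives. \emph{NeurIPS}, 2014.
\bibitem[HAK07]{HAK07} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret
algorithms for online convex optimization. \emph{Mach. Learn.}, 69, 2007.
\bibitem[HLPR19]{HLPR19} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa.
Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of
bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[JJM23]{JJM23} R.~Jiang, Q.~Jin, and A.~Mokhtari. Online learning
guided curvature approximation: a quasi-Newton method with global
non-asymptotic superlinear convergence. \emph{COLT}, 2023.
\bibitem[JNN19]{JNN19} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last
iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
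\bibitem[KOS25]{KOS25} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving
zero-sum games with fewer matrix-vector products. \emph{FOCS}, 2025.
\bibitem[KS26]{KS26} G.~Kornowski and O.~Shamir. Gradient descent's last
iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
\bibitem[Lan12]{Lan12} G.~Lan. An optimal method for stochastic composite
optimization. \emph{Math. Program.}, 133, 2012.
\bibitem[LSW15]{LSW15} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting
plane method and its implications for combinatorial and convex optimization.
\emph{FOCS}, 2015.
\bibitem[LZ24]{LZ24} Z.~Liu and Z.~Zhou. Revisiting the last-iterate
convergence of stochastic gradient methods. \emph{ICLR}, 2024.
\bibitem[MOSZ25]{MOSZ25} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang.
Isotropic noise in stochastic and quantum convex optimization.
arXiv:2510.20745, 2025.
\bibitem[Nem94]{Nem94} A.~Nemirovski. On parallel complexity of nonsmooth
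convex optimization. \emph{J. Complexity}, 10, 1994.
\bibitem[NY83]{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity
and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Opt26]{Opt26} Optimal oracle complexity across all dimensions with
quadratic work per iteration. Preprint, arXiv:2612.37288, 2026.
\bibitem[RN21]{RN21} A.~Rodomanov and Yu.~Nesterov. Subgradient ellipsoid
method for nonsmooth convex problems. arXiv:2106.13340, 2021.
\bibitem[Sch18]{Sch18} A.~Schioppa. Optimality of the final model found via
Stochastic Gradient Descent. arXiv preprint, October 2018.
\bibitem[SZ13]{SZ13} O.~Shamir and T.~Zhang. Stochastic gradient descent for
non-smooth optimization: convergence results and optimal averaging schemes.
\emph{ICML}, 2013.
\bibitem[SZ23]{SZ23} A.~Sidford and C.~Zhang. Quantum speedups for stochastic
optimization. \emph{NeurIPS}, 2023.
\bibitem[Vai96]{Vai96} P.~M. Vaidya. A new algorithm for minimizing convex
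functions over convex sets. \emph{Math. Program.}, 73, 1996.
\bibitem[ZCL15]{ZCL15} S.~Zhang, A.~Choromanska, and Y.~LeCun. Deep learning
with elastic averaging SGD. \emph{NeurIPS}, 2015.
\bibitem[Zin03]{Zin03} M.~Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}
\end{document}
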